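# Finding the Primal and Dual States of a Linear Network: NP-Completeness and Generic Polynomial-Time Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Papachristodoulou and Li characterized the linear systems that are primal-dual gradient algorithms for a given partition of the states into maximizers and minimizers. We ask whether this partition can be found from the dynamics. Deciding whether one exists is NP-complete. Even for stable systems with bounded degree and bounded integer coefficients, it is NP-hard to distinguish a primal-dual algorithm from a system at spectral distance more than one from every such algorithm. In contrast, an exact procedure based on linear equations finds a partition, gains and a saddle function in polynomial time for almost every primal-dual system. This holds for every unknown block pattern of the gains, when no sparsity is imposed on the Hessian. In the same setting, the representation is generically unique, up to scale and sign, among those with at least two states on each side. For sparse Hessians with a connected graph, generic recovery is polynomial if one gain block is known or has bounded size.**

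***Index Terms*—Reverse-engineering, saddle point dynamics, computational complexity, identifiability, symmetrizers.**

## I. Introduction

Congestion control protocols and frequency control loops can be read as algorithms that solve optimization problems [2], [3]. Zhang, Papachristodoulou and Li [1] built a control retrofit procedure on this reading. To describe its scope, they introduced Class-$\mathcal S$, the linear systems that perform gradient ascent in some states and gradient descent in the others on a concave-convex function. Their Theorem 3 tests membership by a semidefinite program. The test takes the partition of the states as an input, and they note in passing that several partitions may work.

A model obtained from data or from a simulator does not say which of its states act as prices. The goal of this paper is to determine whether the system matrix reveals this, and at what cost. With diagonal gains, the sign of $A_{ij}A_{ji}$ tells whether two coupled states play the same role, and cycle conditions of a classical type [7] settle the rest. Class-$\mathcal S$ allows non-diagonal gains, which destroy this sign rule. Applying [1] then requires a search through $2^{n-1}$ partitions.

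We prove the following.

1. A given partition can be tested exactly in polynomial time, without semidefinite programming (Theorem 1).
2. Membership in Class-$\mathcal S$ is NP-complete. It stays hard for sparse stable systems with a constant error margin. Under the Exponential Time Hypothesis (ETH), it has no $2^{o(n)}$-time algorithm (Theorem 2).
3. For every unknown block pattern of the gains, and generic gains and Hessian, a representation can be found in polynomial time (Theorem 3). It is unique up to scale and sign among those with at least two states on each side (Theorem 4).
4. Generic polynomial-time recovery also holds for a Hessian supported on any connected graph, provided that one gain block is known or has bounded size (Theorem 5).

The closest results that we know all fix the partition. Besides [1], they include its discrete-time counterpart [4] and the work of Taghavian and Sjölund [6], which builds on reciprocity theory [5]. The latter seeks a block diagonal symmetrizer for a prescribed split, and shows that generic systems have none. Our recovery procedure uses a lifting of Sherali–Adams type [8], with a rank condition resembling the flatness condition of moment theory [10]. Johnston, Lovitz and Vijayaraghavan [9] proved that liftings find structured elements planted in *generic* subspaces. Their theorem does not apply here. Spaces of symmetrizers depend on at most $n^2$ parameters, whereas $n$-dimensional spaces of symmetric matrices depend on order $n^3$. We use a weak-coupling limit instead.

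Section II formulates the problem and treats a given partition. Section III proves hardness, and Section IV proves the recovery and uniqueness results. Section V works through an example, and Section VI lists what remains open.

### A. Notation

Let $[n]=\{1,\dots,n\}$. For index sets $U,V$, the corresponding submatrix of $M$ is $M[U,V]$, and $M[U]=M[U,U]$. The complement of $U$ is $U^c$. The norm $\|\cdot\|$ is the spectral norm. For $\sigma\in\{\pm1\}^n$, put $\Sigma=\mathrm{diag}(\sigma)$ and $M_\Sigma=(M+\Sigma M\Sigma)/2$. Thus $M_\Sigma$ keeps the entries with $\sigma_i=\sigma_j$ and sets the others to zero. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the stated parameters. It then holds almost everywhere.

## II. Problem Setup and Preliminaries

### A. Problem Setup

Consider

$$\dot x=Ax+Cw,\qquad x\in\mathbb R^n,\quad n\ge3, \tag{1}$$

where $w$ is constant and an equilibrium exists. A *representation* of $A$ is a triple $(\sigma,P,Q)$ with

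$$A=\Sigma PQ,\quad P\succ0,\quad P\Sigma=\Sigma P,\quad Q=Q^T,\quad \Sigma Q_\Sigma\preceq0. \tag{2}$$

We then call $\sigma$ *admissible*. System (1) becomes $\dot x=\Sigma P\nabla L$, where

$$L=\tfrac12x^TQx+x^T\Sigma P^{-1}Cw.$$

This function is concave in the states with $\sigma_i=1$ and convex in the others. We call these two sets of states the *sides* of $\sigma$.

**Class-$\mathcal S$:** The matrix $A$ is in Class-$\mathcal S$ if some $\sigma$ is admissible.

This is the definition in [1] with the partition left free. We allow an empty side, which gives the gradient systems (Class-$\mathcal O$ in [1]).

A *symmetrizer* of $A$ is a symmetric matrix $H$ with $HA=A^TH$. Let $\mathcal H_U(A)$ be the space of symmetrizers with $H[U,U^c]=0$. If (2) holds and $U$ is a side of $\sigma$, then:

- **(F1)** $(-\sigma,P,-Q)$ is also a representation.
- **(F2)** $\Sigma P^{-1}\in\mathcal H_U(A)$, and the signs of its diagonal entries are $\sigma$.
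- **(F3)** $A_\Sigma$ has real non-positive eigenvalues.

For (F3), note that $P^{-1}A_\Sigma=\Sigma Q_\Sigma\preceq0$ is symmetric and congruent to $P^{-1/2}A_\Sigma P^{1/2}$.

Running times count bit operations for rational inputs. The polynomial upper bounds also hold for real inputs, counting arithmetic operations and comparisons.

**Remark 1.** *Condition (2) is equivalent to the existence of $P\succ0$ that commutes with $\Sigma$, makes $\Sigma AP$ symmetric and satisfies $AP+PA^T\preceq0$. For Hurwitz $A$, these are the detailed balance conditions for a linear Langevin equation with stationary covariance $P$ and time-reversal parities $\sigma$ [13]. Our results therefore also concern finding parities from the drift alone.*

### B. Preliminaries

We first treat a given $\sigma$. Put $M=\Sigma A$ and

$$\mathcal V=\{X=X^T: X\Sigma=\Sigma X,\ XM=M^TX\},$$
$$\mathcal W=\{Y=Y^T: Y\Sigma=\Sigma Y,\ MY=YM^T\}.$$

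**Theorem 1.** *The vector $\sigma$ is admissible if and only if the linear system*

$$X\in\mathcal V,\qquad \mathrm{tr}(XY)=\mathrm{tr}\,Y\quad\text{for all }Y\in\mathcal W \tag{3}$$

*has a unique solution, and this solution satisfies $X\succ0$ and $XA_\Sigma\preceq0$. In that case $(\sigma,X^{-1},XM)$ is a representation. The test takes polynomial time.*

*Proof.* Necessity. Let $(\sigma,P,Q)$ be a representation, so that $M=PQ$. Let $\mathcal J$ be the space of symmetric matrices that commute with $\Sigma$ and with $P^{1/2}QP^{1/2}$. Substitution gives

$$\mathcal V=P^{-1/2}\mathcal JP^{-1/2},\qquad \mathcal W=P^{1/2}\mathcal JP^{1/2}.$$

With $\hat X=P^{1/2}XP^{1/2}$, system (3) says that $\hat X\in\mathcal J$ and $\mathrm{tr}(\hat X\hat Y)=\mathrm{tr}(P\hat Y)$ for all $\hat Y\in\mathcal J$. Its unique solution is the orthogonal projection of $P$ onto $\mathcal J$.

Let $\Pi$ be the spectral projector of $\hat X$ for an eigenvalue $\lambda$. It is a polynomial in $\hat X$, so it lies in $\mathcal J$. Hence $\lambda\,\mathrm{tr}\,\Pi=\mathrm{tr}(P\Pi)>0$, and $X\succ0$. The matrix $XA_\Sigma=\Sigma(XM)_\Sigma$ is symmetric and congruent to $X^{1/2}A_\Sigma X^{-1/2}$. By (F3), it is negative semidefinite.

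Sufficiency. The matrices $P=X^{-1}$ and $Q=XM$ satisfy (2), since $\Sigma Q_\Sigma=XA_\Sigma$.

Gaussian elimination computes $\mathcal V$ and $\mathcal W$, solves (3) and checks both inequalities. □

The positivity of projections onto Jordan algebras such as $\mathcal J$ is classical [11], and was used to reduce semidefinite programs in [12].

## III. Hardness of Finding the Partition

**Theorem 2.** *Membership of a rational matrix in Class-$\mathcal S$ is NP-complete. Moreover, there is an absolute constant $c_0$ such that it is NP-hard to distinguish the following cases:*

*(i) $A$ is in Class-$\mathcal S$;*

*(ii) no real matrix $A'$ with $\|A'-A\|\le1$ is in Class-$\mathcal S$.*

*This holds for Hurwitz matrices $A$ that are diagonalizable over $\mathbb C$, have integer entries of magnitude at most $c_0$, and have at most $c_0$ nonzero entries in each row and column. Under ETH, the two cases cannot be distinguished in time $2^{o(n)}$.*

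The proof uses two lemmas, both proved in the Appendix. The first shows that, for matrices with a quadratic relation, a condition on one diagonal block gives admissibility.

**Lemma 1.** *Let $J\in\mathbb R^{2m\times2m}$ satisfy $J^2=-r^2I$ with $r>0$. Suppose that $|U|=m$ and that $J[U]$ is diagonalizable with eigenvalues in $[-4,4]$. Then the partition $(U,U^c)$ is admissible for $J-4I$.*

For the second, define

$$\Gamma_0=\begin{bmatrix}1&1&0\\0&2&1\\1&0&3\end{bmatrix},\qquad K_0=\begin{bmatrix}0&\mathbf 1^T\\-\mathbf 1&0\end{bmatrix}\in\mathbb R^{5\times5},$$

where $\mathbf 1\in\mathbb R^4$ is the all-ones vector. The characteristic polynomial of $\Gamma_0$ is $\mu^3-\mu-1$ with $\mu=\lambda-2$. Its discriminant is $-23$, so $\Gamma_0$ has non-real eigenvalues. Every proper principal submatrix of $\Gamma_0$ is triangular with distinct diagonal entries.

Let $\mathcal F$ be the finite set of principal submatrices of $\pm\Gamma_0$ and $\pm K_0$, including these matrices themselves.

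**Lemma 2.** *There is a constant $\eta\in(0,1]$ with the following property. Let $M$ be, after reordering indices, a direct sum of any number of members of $\mathcal F$. If $M$ has a non-real eigenvalue and $\|E\|\le\eta$, then $M+E$ has a non-real eigenvalue.*

*Proof of Theorem 2.* The problem is in NP by Theorem 1, with $\sigma$ as the certificate. We prove hardness in four steps.

**Step 1): Choose the source problem**

Not-all-equal 3-satisfiability asks for an assignment that gives every clause both a true and a false literal. It is NP-complete [14]. The standard reduction from 3-SAT has linear size, so under ETH it has no algorithm that is subexponential in the number of clauses [15].

We allow repeated variables within a clause. We may then assume that there are no negations and that each variable fills at most four clause positions. To see this, replace a variable having $k$ occurrences by $z_1,\dots,z_{2k}$. Add the clauses $(z_j,z_{j+1},z_{j+1})$ for $j<2k$, which force the values to alternate. Use $z_{2t-1}$ for the $t$-th occurrence if it is positive, and $z_{2t}$ if it is negated. The size grows linearly.

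**Step 2): Build the system**

Take one index for each variable and one for each clause position, $m$ in total. Set $K_{vp}=1$ and $K_{pv}=-1$ when position $p$ holds variable $v$, and set all other entries of $K$ to zero. Let $\Gamma$ be block diagonal, with block $[1]$ on each variable and block $\Gamma_0$ on the three positions of each clause. Both matrices are direct sums of members of $\mathcal F$, with $\|K\|\le2$ and $\|\Gamma\|\le4$.

Fix an integer $\kappa\ge5/\eta$, put $\nu=2\kappa+4$, and fix an integer $r\ge(\nu^2+1)/\eta$. These are absolute constants. Define

$$N=\kappa K+\Gamma,\qquad J=\begin{bmatrix}N&rI\\-rI-N^2/r&-N\end{bmatrix},\qquad A=r(J-4I). \tag{4}$$

Then $\|N\|\le\nu$, and multiplication gives $J^2=-r^2I$. So $A$ is diagonalizable with eigenvalues $-4r\pm\mathrm ir^2$. It has bounded integer entries and boundedly many nonzero entries in each row and column. Its order $n=2m$ is linear in the size of the formula. Each index of $N$ has a first and a second copy in $J$.

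For $S\subseteq[m]$, let $U_S$ consist of the first copies of $S$ and the second copies of $S^c$. Then

$$J[U_S]=\begin{bmatrix}N[S]&0\\-(N^2)[S^c,S]/r&-N[S^c]\end{bmatrix}. \tag{5}$$

**Step 3): Turn an assignment into a partition**

Given a not-all-equal assignment, let $S$ contain the true variables and the positions that hold false variables. Then $K[S]=0$ and $K[S^c]=0$, and every clause has positions in both $S$ and $S^c$. Hence $N[S]$ and $N[S^c]$ are direct sums of proper principal submatrices of $\Gamma_0$. They are diagonalizable with eigenvalues in $\{1,2,3\}$.

The diagonal blocks of (5) are therefore diagonalizable with disjoint spectra. So $J[U_S]$ is diagonalizable with eigenvalues in $[-3,3]$. Lemma 1 and positive scaling show that $A$ is in Class-$\mathcal S$.

**Step 4): Turn a partition of a nearby system into an assignment**

Suppose that $\|A'-A\|\le1$ and that $\sigma$ is admissible for $A'$. Put $J'=A'/r+4I$, so that $\|J'-J\|\le1/r$. By (F3), the restriction of $J'$ to either side has real eigenvalues. We apply Lemma 2 at three scales.

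First,

$$\left\|\frac{J'}r-\begin{bmatrix}0&I\\-I&0\end{bmatrix}\right\|\le\frac{\nu+(\nu^2+1)/r}{r}\le\frac{\nu+1}{r}\le\eta.$$

If both copies of an index lay on one side, the restriction of the displayed skew matrix to that side would have eigenvalues $\pm\mathrm i$. Lemma 2 excludes this. Hence the positive side is $U_S$ for some $S$, and (5) gives

$$J'[U_S]=\mathrm{diag}(N[S],-N[S^c])+E,\qquad \|E\|\le(\nu^2+1)/r\le\eta. \tag{6}$$

Second, $J'[U_S]/\kappa$ is within $5/\kappa\le\eta$ of $\mathrm{diag}(K[S],-K[S^c])$. A nonzero real skew matrix has non-real eigenvalues, so $K[S]=0$ and $K[S^c]=0$. Thus a position lies in $S$ exactly when its variable does not.

Third, (6) now places $J'[U_S]$ within $\eta$ of $\mathrm{diag}(\Gamma[S],-\Gamma[S^c])$. This direct sum cannot contain $\pm\Gamma_0$. So every clause has positions in both $S$ and $S^c$. Declaring the variables in $S$ true gives a not-all-equal assignment.

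Satisfiable formulas therefore give case (i), and unsatisfiable formulas give case (ii). □

**Remark 2.** *It follows that approximating the spectral distance to Class-$\mathcal S$ within any multiplicative factor is NP-hard. Also, Step 4 uses only the reality of the eigenvalues on each side. Appending a decoupled controller state $\dot u=-u$ therefore shows that membership in the retrofit class Class-$\mathcal S'$ of [1] is NP-hard too.*

## IV. Recovering the Partition of a Generic System

A *gain pattern* is a partition $\mathcal B$ of $[n]$ into $b$ blocks, on each of which $\sigma$ is constant. We require $P_{ij}=0$ whenever $i$ and $j$ lie in different blocks. Taking the sides as the blocks gives the unrestricted gains of Class-$\mathcal S$. Finer patterns describe Class-$\mathcal S'$, gains local to subsystems, and diagonal gains.

Genericity refers to the free entries of the symmetric matrices $P$ and $Q$. The inequalities in (2) define a set with nonempty interior in this parameter space. The procedure below receives only $A$. It is given neither $\sigma$ nor $\mathcal B$.

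### A. The Recovery Procedure

Encode a partition by $s=(\sigma+\mathbf 1)/2\in\{0,1\}^n$. By (F2), an admissible partition has a nonzero symmetrizer with

$$(s_i-s_j)H_{ij}=0\quad\text{for all }i,j. \tag{7}$$

We linearize (7) by treating the products $H\prod_{t\in T}s_t$ as separate unknowns. Let $\mathcal K$ be the space of families of symmetrizers $(Y_T)$, indexed by the sets $T\subseteq[n]$ with $|T|\le3$, such that

$$(Y_{T\cup\{i\}})_{ij}=(Y_{T\cup\{j\}})_{ij}\qquad(|T|\le2,\ i\ne j). \tag{8}$$

Here $i$ or $j$ may belong to $T$. For a binary word $s=s_1\cdots s_k$, let

$$\mathcal K(s)=\{Y\in\mathcal K:\ Y_{T\cup\{i\}}=s_iY_T\text{ for all }|T|\le2,\ i\le k\}.$$

Finally, let $\mathcal Z(A)$ be the space of families of symmetrizers $(Z_T)$, indexed by the three-element sets $T$, such that

$$(Z_T)_{ij}=0\qquad(i,j\in T,\ i\ne j), \tag{9a}$$
$$(Z_{R\setminus\{i\}})_{ij}=(Z_{R\setminus\{j\}})_{ij}\qquad(|R|=4,\ i,j\in R,\ i\ne j). \tag{9b}$$

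Each of these spaces is defined by polynomially many linear equations in $O(n^5)$ unknowns.

**Step 1): Try to read off the signs**

If $\mathcal Z(A)\ne\{0\}$, take a nonzero matrix $Z_T$ from one of its elements. If the diagonal of $Z_T$ has no zero, test its sign vector by Theorem 1. Stop if the test succeeds.

**Step 2): Grow and prune words**

Starting from the empty word, extend each surviving word by 0 and by 1. Discard a word $s$ when $\mathcal K(s)=\{0\}$. Continue to length $n$.

**Step 3): Test the survivors**

Apply Theorem 1 to $\sigma=2s-\mathbf 1$ for each survivor. If none passes, report that $A$ is outside Class-$\mathcal S$.

**Theorem 3.** *For every $A$, the procedure returns a representation or correctly reports that none exists. It runs in polynomial time in each of the following cases:*

*(i) $\mathcal Z(A)=\{0\}$, in which case it finds all admissible partitions;*

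*(ii) $A$ is a generic matrix in $\mathbb R^{n\times n}$;*

*(iii) $A$ satisfies (2) for any $\sigma$ and any gain pattern $\mathcal B$, and $(P,Q)$ lies outside the zero set of a nonzero polynomial of degree at most $n^5$ that depends only on $\sigma$ and $\mathcal B$.*

### B. Analysis in the Weak-Coupling Limit

Put $G=\Sigma P$. To prove that a polynomial is nonzero, we may ignore the inequalities in (2). So in the next two lemmas, $G$ ranges over all symmetric matrices with pattern $\mathcal B$, the matrix $Q$ ranges over all symmetric matrices, and $A=GQ$.

For $i<j$ in different blocks, set $\theta_{ij}=1$. Give the pairs $i<j$ that lie in a common block distinct primes $\theta_{ij}$. Set $\theta_{ji}=1/\theta_{ij}$. Unique factorization gives the following property.

**(C)** If a simple cycle has an edge inside a block, the product of $\theta$ around it differs from 1.

Consider a homogeneous linear system, with constant coefficients, in the off-diagonal entries of $p$ unknown symmetrizers of $A$. Define its *model system* as follows. Replace each symmetrizer by a vector $h\in\mathbb R^n$, and replace its $(i,j)$ entry, for $i<j$, by

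$$(h_i-\theta_{ij}h_j)/(i-j). \tag{10}$$

**Lemma 3.** *Suppose that the solution space of the model system has dimension $d$. Then that of the original system has dimension at most $d$, for all $(G,Q)$ outside the zero set of a nonzero polynomial of degree at most $pn(n+1)$.*

*Proof.* Let $\Lambda=\mathrm{diag}(1,\dots,n)$. Define symmetric matrices $G',Q'$ with zero diagonal by

$$G'_{ij}=\frac{1-\theta_{ij}}{j-i},\qquad Q'_{ij}=1-jG'_{ij}\qquad(i<j).$$

Take $G=I+\varepsilon G'$, which has pattern $\mathcal B$, and $Q=\Lambda+\varepsilon Q'$. Then $A=\Lambda+\varepsilon B_\varepsilon$ with $B_\varepsilon=G'\Lambda+Q'+\varepsilon G'Q'$. For $i<j$, we have $(B_0)_{ij}=1$ and $(B_0)_{ji}=\theta_{ij}$.

For $\varepsilon\ne0$, write $H=\mathrm{diag}(h)+\varepsilon F$, where $F$ is symmetric with zero diagonal. The equation $HA=A^TH$ becomes

$$F\Lambda-\Lambda F+\varepsilon(FB_\varepsilon-B_\varepsilon^TF)=B_\varepsilon^T\mathrm{diag}(h)-\mathrm{diag}(h)B_\varepsilon.$$

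Both sides are skew. At $\varepsilon=0$, the left side is an isomorphism from the matrices $F$ onto the skew matrices. So for small $\varepsilon$ there is a unique solution $F_\varepsilon(h)$, linear in $h$ and continuous in $\varepsilon$. The entries of $F_0(h)$ are given by (10).

After division by $\varepsilon$, the original system is thus a linear system in the diagonals, and its coefficients converge to those of the model system. Rank cannot drop under a sufficiently small perturbation. Hence the dimension is at most $d$ for some $\varepsilon\ne0$.

Now write the original system, including the symmetrizer equations, in all $pn(n+1)/2$ entries. Its coefficients have degree at most two in $(G,Q)$. A largest minor that is nonzero at the point just constructed is the required polynomial. □

Call a three-element set *transversal* if its elements lie in three different blocks.

**Lemma 4.** *Let $G$ be nonsingular. Outside the zero set of a nonzero polynomial in $(G,Q)$ of degree at most $n^5$, we have $\dim\mathcal Z(GQ)=\binom b3$, and every matrix in every element of $\mathcal Z(GQ)$ is a multiple of $G^{-1}$.*

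*Proof.* Lower bound. Choose three blocks. Set $Z_T=G^{-1}$ if $T$ has one element in each of them, and $Z_T=0$ otherwise. Since $G^{-1}$ is a symmetrizer with pattern $\mathcal B$, equation (9a) holds. So does (9b) when $i$ and $j$ lie in different blocks. When they share a block, $Z_{R\setminus\{i\}}=Z_{R\setminus\{j\}}$, and (9b) holds again. This gives $\binom b3$ independent elements made of multiples of $G^{-1}$.

Upper bound. By Lemma 3 with $p=\binom n3$, it suffices to bound the dimension for the model system by $\binom b3$. Its unknowns are vectors $h(T)\in\mathbb R^n$.

Equation (9a) becomes $h_i(T)=\theta_{ij}h_j(T)$ for $i,j\in T$. If $T$ is transversal, the three entries $h_i(T)$ with $i\in T$ are equal. Otherwise they vanish, by (C). In both cases, denote their common value by $c(T)$.

Fix a four-element set $R$. For $i\in R$, put $c_i=c(R\setminus\{i\})$ and $g_i=h_i(R\setminus\{i\})$. Equation (9b) becomes

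$$g_i+\theta_{ij}g_j=c_j+\theta_{ij}c_i\qquad(i,j\in R,\ i\ne j). \tag{11}$$

If $c$ vanishes identically, then $g_i=-\theta_{ij}g_j$. Going around a triangle shows that $g_i$ is a negative multiple of itself, so $g_i=0$. Every entry $h_i(T)$ with $i\notin T$ has this form. Hence $c$ determines the whole solution.

Next let $R=\{i,j,k,l\}$, where $i,j$ share a block and $k,l$ lie in two further, distinct blocks. Put $e_a=g_a-c_a$. For each pair $\{a,a'\}$ other than $\{i,j\}$, equation (11) reads $e_a+e_{a'}=0$. The triangles $ikl$ and $jkl$ give $e_i=e_j=0$. The remaining equation then reads

$$(1-\theta_{ij})(c_i-c_j)=0.$$

Since $\theta_{ij}\ne1$, we get $c(\{i,k,l\})=c(\{j,k,l\})$. Thus $c(T)$ depends only on which three blocks a transversal $T$ meets. At most $\binom b3$ parameters remain. □

*Proof of Theorem 3.* Every returned representation is verified by Theorem 1. Conversely, let $\sigma$ be admissible, and take $H\ne0$ satisfying (7). The family $Y_T=H\prod_{t\in T}s_t$ has $Y_\emptyset=H$ and $Y_{T\cup\{i\}}=s_iY_T$, so it satisfies (8). It lies in $\mathcal K(s_1\cdots s_k)$ for every $k$. Hence Step 2 never discards an admissible partition, and the procedure is correct.

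(i) Let $Y\in\mathcal K(s0)\cap\mathcal K(s1)$. The two conditions on the last bit give $Y_T=0$ for all $|T|\le2$. Equation (8) with $T=\{i,k\}$ and $j\notin T$ then gives (9a). With $T=R\setminus\{i,j\}$, it gives (9b). So the remaining components of $Y$ form an element of $\mathcal Z(A)$, and $Y=0$. Therefore

$$\dim\mathcal K(s0)+\dim\mathcal K(s1)\le\dim\mathcal K(s).$$

By induction, at most $\dim\mathcal K=O(n^5)$ words of each length survive. The total work is polynomial.

(ii) Lemma 4 with $b=1$ gives a matrix with $\mathcal Z(A)=\{0\}$. This is a full column rank condition with coefficients polynomial in $A$, so it holds generically. Now apply (i).

(iii) Take the polynomial of Lemma 4. If $b\le2$, then $\mathcal Z(A)=\{0\}$ and (i) applies. If $b\ge3$, Step 1 obtains a nonzero multiple of $\Sigma P^{-1}$. Its diagonal signs are $\pm\sigma$, which is admissible by (F1), so the procedure stops. □

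**Remark 3.** *High-precision randomness is not needed. Suppose that the free entries of $(P,Q)$ are drawn independently and uniformly from finite sets of at least $n^5/\delta$ values, all choices obeying the inequalities in (2). By the Schwartz–Zippel bound [16], case (iii) holds with probability at least $1-\delta$.*

**Remark 4.** *The rank condition cannot hold with pairs in place of triples. The symmetrizers of any matrix form a space of dimension at least $n$. The analogue of (9) for pairs therefore has at least $n\binom n2$ degrees of freedom, but only $(n-1)\binom n2$ equations.*

### C. Uniqueness and Sparse Networks

**Theorem 4.** *Fix $\sigma$ and a gain pattern, and let $(P,Q)$ in (2) be generic. Every representation of $A$ with at least two states on each side equals $(\sigma,P/c,cQ)$ or $(-\sigma,P/c,-cQ)$ for some $c>0$. If $A$ has at least four non-real eigenvalues, it has no other representation.*

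*Proof.* For a nonempty proper subset $U$, the model system of $\mathcal H_U(A)$ is

$$h_i=\theta_{ij}h_j\qquad(i\in U,\ j\notin U).$$

Its graph is complete bipartite, so its solution space has dimension at most one. Suppose that $2\le|U|\le n-2$ and that $U$ splits a block. Then some four-cycle of this graph has an edge inside a block, and (C) forces $h=0$. By Lemma 3, these dimension bounds hold for $\mathcal H_U(A)$, for all $U$ at once, when $(P,Q)$ is generic.

Let $(\tilde\sigma,\tilde P,\tilde Q)$ be a representation with a side $U$ satisfying $2\le|U|\le n-2$. By (F2), $\mathcal H_U(A)\ne\{0\}$, so $U$ is a union of blocks. Both $\Sigma P^{-1}$ and $\tilde\Sigma\tilde P^{-1}$ then lie in $\mathcal H_U(A)$, so they are proportional. Comparing diagonal signs and multiplying by $A$ proves the first claim.

For the second claim, take any representation with a side of size $k$, and let $H$ be its symmetrizer from (F2). Let $V$ be a basis matrix of the complex spectral subspace of $A$ for the open upper half-plane, with $AV=VD$. Then

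$$(V^*HV)D=D^*(V^*HV).$$

The spectra of $D$ and $D^*$ are disjoint, so $V^*HV=0$. Since $H$ is definite on a subspace of dimension $n-k$, the matrix $V$ has at most $k$ columns. Hence $A$ has at most $2k$ non-real eigenvalues, and four of them force $k\ge2$. □

Some restriction on the sides is necessary. A stable matrix with distinct real eigenvalues is also a gradient system [1, Theorem 2]. For every $\sigma$, such matrices arise from an open set of parameters near suitable diagonal $P$ and $Q$.

Sparse Hessians have measure zero in the parameter space used so far, so they need a separate statement.

**Theorem 5.** *Fix $\sigma$, a gain pattern with $b\ge2$, and a connected graph on $[n]$. Require $Q_{ij}=0$ for distinct non-adjacent $i,j$, and let the remaining entries of $(P,Q)$ in (2) be generic. Then $\mathcal H_U(A)$ is spanned by $\Sigma P^{-1}$ for every block $U$. Consequently, a representation can be found in polynomial time if one block is known, or if some unknown block has size at most a fixed constant $k$.*

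*Proof.* See the Appendix. □

## V. An Illustrative Example

Consider two outputs $x$ and two prices $y$, with demand $d$, leakage and coupled gains:

$$\dot x=-x-P_x(x+y),\qquad \dot y=-y+P_y(x-d),$$

$$P_x=\begin{bmatrix}2&1\\1&1\end{bmatrix},\quad P_y=\begin{bmatrix}3&-1\\-1&2\end{bmatrix},\quad A=\begin{bmatrix}-3&-1&-2&-1\\-1&-2&-1&-1\\3&-1&-1&0\\-1&2&0&-1\end{bmatrix}.$$

Suppose that only $A$ is given. The sign rule for diagonal gains is contradictory here, since $A_{12}A_{21}>0$ and $A_{23}A_{32}>0$ but $A_{13}A_{31}<0$.

The symmetrizers form a four-dimensional space. In suitable coordinates $(\alpha,\beta,\gamma,\delta)$, their off-diagonal entries are

$$H_{12}=5\alpha-2\gamma+\delta,\qquad H_{13}=\beta-2\gamma,\qquad H_{14}=\delta-\gamma,$$
$$H_{23}=3\delta-\gamma,\qquad H_{24}=\beta-\gamma+\delta,\qquad H_{34}=\alpha-\gamma+3\delta.$$

By (9a), the coordinates of $Z_{234},Z_{134},Z_{124},Z_{123}$ are

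$$z_1(0,2,3,1),\quad z_2(-2,2,1,1),\quad z_3(1,0,5,5),\quad z_4(1,6,3,1).$$

Equations (9b) include $z_1=z_4=11z_3$, $2z_1=5z_3$ and $5z_1=11z_2$. Hence $\mathcal Z(A)=\{0\}$, and Theorem 3(i) applies.

The answer can be checked by hand. With $\mu=\lambda+1$, the characteristic polynomial is $\mu^2(\mu+\frac32)^2+\frac{19}4\mu^2+5\mu+5$, which has no real root. So each side has two states. The side $\{1,3\}$ violates (F3). The side $\{1,4\}$ satisfies (F3), but $\mathcal H_{\{1,4\}}(A)=\{0\}$. Only $\{1,2\}$ remains. Its space of symmetrizers is one-dimensional and gives, up to a scalar factor and an additive constant,

$$L=\tfrac12x^T(I+P_x^{-1})x+y^T(x-d)-\tfrac12y^TP_y^{-1}y.$$

## VI. Conclusion and Future Work

The computational difficulty of reverse-engineering a linear system lies in assigning roles to its states. A given assignment can be checked by linear algebra, while deciding whether one exists is NP-complete and stays hard with a constant error margin. For generic gains and an unrestricted generic Hessian, the dynamics reveal an assignment in polynomial time, whatever the block pattern of the gains.

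Two questions remain. Our recovery theorems do not cover sparse Hessians when all gain blocks are large and unknown. They also assume exact data, and use on identified models would require bounds on the conditioning of (8) and (9).

## Appendix

*Proof of Lemma 1:* Order the indices so that $J_{11}=J[U]$ and $\Sigma=\mathrm{diag}(I,-I)$. From $J^2=-r^2I$,

$$J_{12}J_{21}=-(r^2I+J_{11}^2),\qquad J_{22}J_{21}=-J_{21}J_{11}.$$

Write $J_{11}=W_1DW_1^{-1}$ with $D$ real and diagonal. The first identity shows that the square matrix $J_{21}$ is invertible. Put

$$\Omega=(r^2I+D^2)^{1/2},\qquad W_2=J_{21}W_1\Omega^{-1},\qquad W=\mathrm{diag}(W_1,W_2).$$

Then $J_{21}W_1=W_2\Omega$, $J_{12}W_2=-W_1\Omega$ and $J_{22}W_2=-W_2D$. Therefore

$$W^{-1}(J-4I)W=\Sigma\hat Q,\qquad \hat Q=\begin{bmatrix}D-4I&-\Omega\\-\Omega&D+4I\end{bmatrix}.$$

Since $D-4I\preceq0\preceq D+4I$, the matrices $P=WW^T$ and $Q=W^{-T}\hat QW^{-1}$ satisfy (2) for $J-4I$. □

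*Proof of Lemma 2:* The members of $\mathcal F$ have finitely many eigenvalues in total. Around each non-real one, choose a closed disc that contains no other such eigenvalue and does not meet the real axis. Let $\rho\ge1$ bound $\|(zI-F)^{-1}\|$ for all $F\in\mathcal F$ and all $z$ on the boundary circles. The same bound holds for every direct sum $M$, whatever its size.

Set $\eta=1/(2\rho)$. If $\|E\|\le\eta$, then $zI-M-tE$ is invertible on every circle for all $t\in[0,1]$. So the number of eigenvalues of $M+tE$ in each disc is independent of $t$. One disc contains an eigenvalue at $t=0$, and hence also at $t=1$. □

*Proof of Theorem 5:* Fix a block $U$. The matrix $\Sigma P^{-1}$ always lies in $\mathcal H_U(A)$. By the argument with minors in Lemma 3, it suffices to find one pair $(G,Q)$ with the prescribed zeros and $\dim\mathcal H_U(GQ)=1$.

Take $G=I$ and $Q=\Lambda+\varepsilon B$, where $\Lambda=\mathrm{diag}(1,\dots,n)$ and $B$ is the adjacency matrix of a spanning tree. Delete the tree edges between $U$ and $U^c$. The resulting forest has at least two components. Let $B^\circ$ be its adjacency matrix, and put $Q^\circ=\Lambda+\varepsilon B^\circ$.

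For small $\varepsilon$, the matrix $Q^\circ$ has simple eigenvalues. Its $a$-th eigenvector $v_a$, normalized by $v_a(a)=1$, is supported on the component of $a$. If $a,p_1,\dots,p_\ell$ is a path in that component, expansion of the eigenvector equation gives

$$v_a(p_\ell)=\frac{\varepsilon^\ell}{(a-p_1)\cdots(a-p_\ell)}+O(\varepsilon^{\ell+1}).$$

So for small $\varepsilon\ne0$, the vector $v_a$ has no zero entry on its component.

Any $H\in\mathcal H_U(Q)$ commutes with $Q$ and is block diagonal for $(U,U^c)$. It therefore commutes with $Q^\circ$, and $Hv_a=h_av_a$ for some numbers $h_a$. Suppose that $a$ and $a'$ lie in different components joined by a tree edge $(i,j)$. This edge is unique, so

$$v_a^TQv_{a'}=\varepsilon\,v_a(i)\,v_{a'}(j)\ne0.$$

The identity $HQ=QH$ then gives $h_a=h_{a'}$. Every component has a neighboring component and the tree is connected, so all $h_a$ agree. Thus $H$ is a multiple of $I$, which proves the first claim.

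Given a block $U$, compute a generator of $\mathcal H_U(A)$. Its diagonal signs are $\pm\sigma$, and Theorem 1 returns a representation. If only the bound $k$ is known, try the $O(n^k)$ subsets of size at most $k$, and apply this test whenever the space is one-dimensional and its generator has no zero diagonal entry. □
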